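\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title[Identifying Hidden Markov Models beyond zero forcing]{Identifying combinatorially symmetric Hidden Markov Models beyond zero forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A combinatorially symmetric Markov chain is determined by its dynamics on a zero forcing set of its graph. We give two weaker sufficient criteria. The first again covers every chain and is constructive. It shows that three observed states can suffice when the zero forcing number and the maximum nullity are linear in the number of states. The second covers almost every chain. It shows that $d+1$ states suffice on a $d$-dimensional lattice of any size, which is optimal to within one state for large lattices. We also prove Burgarth's conjecture that two states identify every chain on the penta-sun.
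\end{abstract}
\maketitle

\section{Introduction}
In a Hidden Markov Model only part of the state of a Markov chain is visible, and a basic task is to infer the transition probabilities from that part~\cite{hmm}. We consider the version in which the allowed transitions form a known undirected graph and the chain is seen only while it visits a set $A$ of states. How small can $A$ be if the observations are to determine the chain?

Burgarth~\cite{burgarth} proved that any zero forcing set will do. He conjectured that on one graph, the penta-sun, a smaller set is enough, and suggested that the maximum nullity might be the more relevant parameter. Zero forcing is also the hypothesis of uniqueness theorems for symmetric networks~\cite{waarde} and for wave speeds on graphs~\cite{waite}. Bl\aa sten, Isozaki, Lassas and Lu~\cite{blasten} recover a reversible chain, together with its graph, under their Two-Points Condition. That condition excludes eigenvectors vanishing on $A$, whatever the positive weights and the potential. Xiang, Zhou, Deng and Yang~\cite{xiang} observe all leaves and two adjacent states of each cycle. On the $n\times n$ lattice, each of these criteria needs a number of states growing at least linearly in $n$. For compartmental models on trees, generic local identifiability is treated in~\cite{bortner}.

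We extend Burgarth's theorem in two ways, neither of which assumes reversibility. Theorem~\ref{every} keeps its conclusion, for every chain, and adds a second colour change rule. With this rule, three states identify all chains on certain graphs with $S$ vertices and maximum nullity at least $S/8$. So the maximum nullity gives no lower bound on the number of observed states. Theorem~\ref{almost} has a much more flexible rule and applies to almost every chain. On the $n\times n$ lattice it reduces the number of observed states from $n$ to three, and on the $d$-dimensional hypercube from $2^{d-1}$ to $d+1$. The uniqueness is global: the competing chain need be neither generic nor close to the true one. In Section~\ref{discussion} we give a lower bound and prove the penta-sun conjecture.

Several ingredients are borrowed. Condition (ii) of Definition~\ref{component} is modelled on the Anderson--Rubin condition of factor analysis~\cite{anderson}. Lemma~\ref{similar} is Kalman's state space isomorphism theorem~\cite{kalman} in our setting. Disjoint paths govern generic identifiability of networks whose edges carry independent transfer functions~\cite{hendrickx}. The use of a dispensable vertex to pass from local to global uniqueness is inspired by Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid~\cite{tanigawa}.

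\section{Setup}
Let $G=(V,E)$ be a connected simple graph with $S$ vertices, and let $N(v)$ be the set of neighbours of $v$. A \emph{chain on $G$} is a row stochastic matrix $P$ such that, for $i\ne j$, we have $P_{ij}>0$ exactly when $\{i,j\}\in E$. The diagonal is unrestricted. Such a chain is irreducible, so the only vectors it fixes are the multiples of the all-ones vector $\one$. We write $P_{BC}$ for the submatrix with rows $B$ and columns $C$.

Observing a nonempty set $A$ reveals the blocks $(P^n)_{AA}$ for all $n\ge0$ \cite[Lemma~1]{burgarth}. Two matrices \emph{agree on $A$} if all these blocks coincide.

In zero forcing, a blue vertex with exactly one white neighbour turns that neighbour blue. A set is zero forcing if, starting with only this set blue, all vertices can be turned blue. The least size of such a set is $Z(G)$. It is at least the maximum nullity of a real symmetric matrix with graph $G$. It equals $\min(n,m)$ for the $n\times m$ lattice and $2^{d-1}$ for the hypercube~\cite{aim}. We use two facts about chains $P,P'$ on $G$ from \cite[Lemma~2 and Theorem~1]{burgarth}.
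\begin{itemize}
\item[(Z1)] If they agree on $B$, and $\ell$ is the only neighbour outside $B$ of some vertex of $B$, then they agree on $B\cup\{\ell\}$.
\item[(Z2)] If they agree on a zero forcing set, then $P=P'$.
\end{itemize}

Let $B$ be the set of blue vertices. The components $C$ of $G-B$ are the \emph{white components}. The Schur complement formula gives
\begin{equation}\label{schur}
\Bigl(\sum_{n\ge0}z^{-n-1}(P^n)_{BB}\Bigr)^{-1}=zI-P_{BB}-\sum_C F^C(z),
\end{equation}
where
\[
F^C(z)=P_{BC}(zI-P_{CC})^{-1}P_{CB}=\sum_{n\ge0}z^{-n-1}P_{BC}P_{CC}^nP_{CB}.
\]
Thus two chains agree on $B$ if and only if they have the same $P_{BB}$ and the same $F=\sum_CF^C$. This has the following consequence.
\begin{itemize}
\item[(Z3)] If two chains agree on $B$ and have the same rows and columns at the vertices of a white component $C$, then they agree on $B\cup C$.
\end{itemize}

Our first rule colours a whole white component $C$. Let $\partial C$ be the set of blue vertices with a neighbour in $C$. A subset $J\subseteq\partial C$ \emph{forces} $C$ if it is a zero forcing set of the induced subgraph $G[J\cup C]$.

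\begin{defn}[Component forcing]\label{component}
In addition to the zero forcing rule, allow a white component $C$ to turn blue if
\begin{itemize}
\item[(i)] every path joining two distinct vertices of $\partial C$ through another white component has more than $2|C|$ inner vertices, and
\item[(ii)] for each $a\in\partial C$, the set $\partial C\setminus\{a\}$ contains two disjoint sets that each force $C$.
\end{itemize}
A set from which all vertices can be turned blue is a \emph{component forcing set}.
\end{defn}

The second rule rests on disjoint paths. In the next definition the graph need not be connected, and a path may consist of a single vertex.

\begin{defn}[Linking]
A set $B$ \emph{links} a graph if the other vertices can be listed as $v_1,\dots,v_m$ with the following property. For each $i$, the subgraph induced by $B\cup\{v_1,\dots,v_{i-1}\}$ contains pairwise vertex-disjoint paths to $B$, one starting at each neighbour of $v_i$ in that subgraph.
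\end{defn}

Linking is monotone:
\begin{itemize}
\item[(L)] If $B_0$ links an induced subgraph $G[U]$, then every set containing $B_0\cup(V\setminus U)$ links $G$.
\end{itemize}
Indeed, keep the old order and the old paths, and give each additional earlier neighbour a one-vertex path.

\begin{defn}[Linked forcing]\label{linked}
The vertices are partitioned into cells, each blue or white. Initially each vertex of $A$ is a blue cell and $V\setminus A$ is a white cell. If $B$ is the current set of blue vertices, call $v\in B$ \emph{spare} if $B\setminus\{v\}$ links $G-v$. A move selects a blue cell $K$ and a white cell $C$ such that
\begin{itemize}
\item[(a)] every vertex of $K$ has at most one neighbour in $C$, or
\item[(b)] every vertex of $K$ is spare.
\end{itemize}
The vertices of $C$ with a neighbour in $K$ are then split off as a new cell. It is blue if no vertex of $K$ has two adjacent neighbours in $C$, and white otherwise. If some sequence of moves turns all vertices blue, $A$ is a \emph{linked forcing set}.
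\end{defn}

Every zero forcing set is a component forcing set. It is also a linked forcing set, using only moves of type (a), with all final cells singletons.

Finally, let $L(G)$ be the space of real matrices that vanish at all pairs of distinct non-adjacent vertices. A matrix in $L(G)$ is \emph{generic} if its $2|E|+S$ free entries are algebraically independent over $\mathbb Q$. A \emph{generic chain} is one whose $2|E|$ transition probabilities along edges are algebraically independent over $\mathbb Q$. Almost every chain on $G$, with respect to Lebesgue measure on these probabilities, is generic.

\section{Main results}
We begin with the criterion that applies to every chain. Primed quantities always refer to $P'$.

\begin{lemm}\label{peel}
Let $P,P'$ be chains on $G$ that agree on $B$, and let $C$ be a white component satisfying (i) and (ii) of Definition~\ref{component}. Then they agree on $B\cup C$.
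\end{lemm}
\begin{proof}
Put $m=|C|$, and let $a\neq b$ lie in $\partial C$. For another white component $C_1$, the coefficient of $z^{-n-1}$ in $F^{C_1}_{ab}$ is a sum over walks from $a$ to $b$ with $n+1$ inner vertices, all in $C_1$. By (i) it vanishes for $n<2m$. Hence $F^C_{ab}-F'^C_{ab}=O(z^{-2m-1})$ at infinity. This difference is a rational function with a denominator of degree $2m$, so it is zero. Therefore the numbers
\begin{equation}\label{offdiag}
P_{aC}P_{CC}^nP_{Cb}\qquad(n\ge0,\quad a,b\in\partial C,\quad a\ne b)
\end{equation}
are the same for both chains.

Now fix $a\in\partial C$ and take disjoint sets $J_1,J_2\subseteq\partial C\setminus\{a\}$ that force $C$. Let $\mathcal O$ have block rows $P_{J_1C}P_{CC}^n$ and let $\mathcal R$ have block columns $P_{CC}^nP_{CJ_2}$, for $0\le n<m$. The complex kernel of $\mathcal O$ is invariant under $P_{CC}$, by Cayley--Hamilton. If it were nonzero, it would contain an eigenvector $y$ of $P_{CC}$ with $P_{J_1C}y=0$. Following the forces from $J_1$, the entries of $y$ would vanish one after another. So $\mathcal O$ has rank $m$, and by transposition so does $\mathcal R$.

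Let $W=\mathcal O\mathcal R$, with Moore--Penrose inverse $W^+$. From $WW^+W=W$ we get $\mathcal RW^+\mathcal O=I$, and hence
\[
P_{aC}P_{CC}^nP_{Ca}=(P_{aC}P_{CC}^n\mathcal R)\,W^+\,(\mathcal OP_{Ca}).
\]
The entries of $W$ and of the two bracketed factors are among the numbers~\eqref{offdiag}. The same formula holds for $P'$, so $F^C=F'^C$.

Define a chain $\widetilde P$ on $C\cup\partial C$ as follows. Keep all transitions of $P$ that start or end in $C$, and put the remaining mass of each row $a\in\partial C$ on the diagonal. Since $(I-P_{CC})^{-1}P_{CB}\one=\one$, we have
\[
\widetilde P_{aa}=1-P_{aC}\one=1-\sum_bF^C_{ab}(1).
\]
By~\eqref{schur}, $\widetilde P$ and $\widetilde P'$ agree on $\partial C$. Their common graph is connected, and $\partial C$ is a zero forcing set of it by (ii). So $\widetilde P=\widetilde P'$ by (Z2), and (Z3) completes the proof.
\end{proof}

\begin{thm}\label{every}
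If the observed states form a component forcing set of $G$, then every chain on $G$ is uniquely determined by their dynamics.
\end{thm}
\begin{proof}
By (Z1) and Lemma~\ref{peel}, two chains that agree on the blue set still do so after either colour change. In the end they agree on $V$.
\end{proof}

The proof is a reconstruction method. The entries $F^C_{ab}$ with $a\ne b$ are Pad\'e approximants of $F_{ab}$, the diagonal entries come from the displayed formula, and the algorithm of~\cite{burgarth} does the rest.

\begin{corr}\label{nullity}
For every multiple $S$ of $8$ there is a graph with $S$ vertices and maximum nullity at least $S/8$ on which three states determine every chain.
\end{corr}
\begin{proof}
Let $n=S/4$. Take three paths $a_1\dots a_n$, $b_1\dots b_n$, $c_1\dots c_n$, and for each $i$ a vertex $x_i$ adjacent to $a_i,b_i,c_i$. Start with $a_1,b_1,c_1$ blue. The component $\{x_1\}$ is forced by each one of them, and every other white path between two of them has at least three inner vertices. So $x_1$ turns blue. Then $a_2,b_2,c_2$ are forced, and the process repeats.

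To the adjacency matrix add diagonal entries $1$ at $a_i,b_i,c_i$ and $3$ at $x_i$, for all even $i$. For each even $i$, take the vector equal to $1$ at $a_i,b_i,c_i$, to $-1$ at $x_{i-1},x_i,x_{i+1}$ (omitting $x_{n+1}$), and to $0$ elsewhere. These are $n/2$ independent null vectors.
\end{proof}

These null vectors vanish on the observed states, so the Two-Points Condition fails here as well.

We turn to generic chains. The plan is to show that two chains with the same observations are similar, and then to show that each move of Definition~\ref{linked} creates zeros in the similarity. We write $e_v$ for the standard basis vectors.

\begin{lemm}\label{similar}
Let $M\in L(G)$ be generic, and let an $S\times S$ matrix $M'$ agree with $M$ on $A\neq\emptyset$. Then $M'=T^{-1}MT$ for a unique invertible $T$ whose rows and columns indexed by $A$ are those of the identity. Moreover, $T$ depends smoothly on $M'$.
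\end{lemm}
\begin{proof}
Fix $a\in A$. We claim that $e_a,Me_a,\dots,M^{S-1}e_a$ are independent. It suffices to find one matrix in $L(G)$ with this property. Root a spanning tree at $a$, and take a matrix with distinct diagonal entries $d_v$, entry $1$ at each position (child, parent), and zeros elsewhere. Its left eigenvector for $d_v$ is supported on the path from $v$ to $a$ and satisfies $y_u=y_c/(d_v-d_u)$ when $c$ is the child of $u$ on this path. So $y_a\ne0$ for each of the $S$ distinct eigenvalues, which proves the claim. It holds for $M^{\mathsf T}$ too.

Let $\mathcal O$ have block rows $(M^n)_{AV}$ and let $\mathcal R$ have block columns $(M^n)_{VA}$, for $0\le n<S$. Both have rank $S$. Agreement gives $\mathcal O\mathcal R=\mathcal O'\mathcal R'$ and $\mathcal OM\mathcal R=\mathcal O'M'\mathcal R'$. The first identity shows that $\mathcal O'$ and $\mathcal R'$ have rank $S$, and that $\mathcal O'=\mathcal OT$ and $\mathcal R=T\mathcal R'$ for an invertible $T$. The second then gives $M=TM'T^{-1}$. The blocks with $n=0$ give the required rows and columns. Any $T$ as in the statement satisfies $\mathcal R=T\mathcal R'$, so $T=\mathcal R\mathcal R'^{\mathsf T}(\mathcal R'\mathcal R'^{\mathsf T})^{-1}$.
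\end{proof}

\begin{lemm}\label{rigid}
Let $B$ link a graph $H$, and let $M\in L(H)$ be generic. Suppose that the off-diagonal entries of $X$ vanish in the rows and columns indexed by $B$, and that $XM-MX\in L(H)$. Then $X$ is diagonal.
\end{lemm}
\begin{proof}
Subtracting the diagonal of $X$ preserves the hypotheses, so assume that it is zero. We then have a homogeneous linear system for the entries of $X$, with coefficients that are integer polynomials in the entries of $M$. It is enough to find one $M\in L(H)$ for which the only solution is zero.

We use induction on the number of vertices outside $B$, the case of none being trivial. Let $v$ be the last vertex in the linking order, and let $M_0\in L(H-v)$ be generic. Put
\[
M=\begin{pmatrix}M_0&0\\0&0\end{pmatrix},\qquad
X=\begin{pmatrix}X_0&x\\y^{\mathsf T}&0\end{pmatrix},
\]
so that
\[
XM-MX=\begin{pmatrix}X_0M_0-M_0X_0&-M_0x\\y^{\mathsf T}M_0&0\end{pmatrix}.
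\]
By induction $X_0=0$. The vector $x$ vanishes on $B$, and $M_0x$ vanishes outside $N(v)$. So $x=0$ will follow if the submatrix of $M_0$ with rows outside $N(v)$ and columns outside $B$ has full column rank.

Take the disjoint paths from $N(v)$ to $B$, each stopped at its first vertex in $B$. Only the initial vertices of these paths lie in $N(v)$. Match a column $w\notin B$ with the row of its successor if $w$ lies on a path, and with row $w$ otherwise. This matches all columns with distinct rows outside $N(v)$, along free entries of $M_0$. By genericity the corresponding minor is nonzero. Hence $x=0$, and by transposition $y=0$.
\end{proof}

A square matrix is \emph{monomial} if it has exactly one nonzero entry in each row and column. Call an invertible $T$ \emph{resolved on $B$} if it is block diagonal with respect to $B$ and $V\setminus B$, and $T_{BB}$ is monomial.

We shall differentiate algebraically, using a standard fact. Let $\mathbb K/\mathbb K_0$ be a finitely generated field extension in characteristic zero. Then a derivation of $\mathbb K$ vanishing on $\mathbb K_0$ can be prescribed freely on a transcendence basis, and is determined by these values. Derivations act entrywise on matrices and preserve zero entries. Hence, if $T$ is resolved on $B$ and $\delta$ is a derivation, the off-diagonal entries of $(\delta T)T^{-1}$ and $T^{-1}\delta T$ vanish in the rows and columns indexed by $B$.

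\begin{lemm}\label{generic}
Let $M\in L(G)$ be generic and let $M'=T^{-1}MT\in L(G)$, where $T$ is resolved on a set that links $G$. If the field $\mathbb K=\mathbb Q(M,T)$ has transcendence degree at least $2|E|+2S$, then $M'$ is generic.
\end{lemm}
\begin{proof}
Let $\delta$ be a derivation of $\mathbb K$ with $\delta M'=0$, and put $X=(\delta T)T^{-1}$. Differentiating $M=TM'T^{-1}$ gives $XM-MX=\delta M\in L(G)$. By Lemma~\ref{rigid}, $X$ is diagonal. Since $T$ and $M'$ generate $\mathbb K$, the $\mathbb K$-linear map $\delta\mapsto X$ is injective. So $\mathbb K$ has transcendence degree at most $S$ over $\mathbb Q(M')$. The latter field therefore has transcendence degree at least $2|E|+S$, which is the number of free entries of $M'$.
\end{proof}

The next lemma is the step that rules out distant solutions.

\begin{lemm}\label{spare}
Let $M$ and $M'=T^{-1}MT$ be generic matrices in $L(G)$, with $T$ resolved on $B$. Let $v,v'\in B$ be spare, with $T_{vv'}\neq0$. Then, whenever $T_{uw}\ne0$,
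\[
u\in N(v)\iff w\in N(v').
\]
\end{lemm}
\begin{proof}
Let $u\in N(v)$. Choose a derivation $\delta$ of $\mathbb Q(M,T)$ with $\delta M=e_ve_u^{\mathsf T}$, and put $Y=T^{-1}\delta T$. Since $T^{-1}e_v=e_{v'}/T_{vv'}$, we have
\begin{equation}\label{key}
\frac{1}{T_{vv'}}\,e_{v'}\,e_u^{\mathsf T}T+M'Y-YM'=\delta M'\in L(G).
\end{equation}
Delete row and column $v'$. The first term disappears. As $Y$ has no off-diagonal entries in this row or column, what remains is the commutator of the restrictions of $M'$ and $Y$ to $G-v'$. Now $B\setminus\{v'\}$ links $G-v'$, so Lemma~\ref{rigid} shows that $Y$ is diagonal.

It follows that $M'Y-YM'\in L(G)$, and so the first term of~\eqref{key} lies in $L(G)$. Thus row $u$ of $T$ is supported on $N(v')\cup\{v'\}$. Also $T_{uv'}=0$, because the only nonzero entry of column $v'$ is $T_{vv'}$. This proves the forward implication. For the converse, apply the same argument to $M^{\mathsf T}=(T^{\mathsf T})^{-1}M'^{\mathsf T}T^{\mathsf T}$, with $v$ and $v'$ exchanged.
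\end{proof}

\begin{thm}\label{almost}
Let $P$ be a generic chain on $G$, and let $A\ne\emptyset$.
\begin{enumerate}
\item Suppose that $A$ is a linked forcing set. Then every chain $P'$ on $G$ that agrees with $P$ on $A$ is a relabelling of $P$: we have $P'_{ij}=P_{\sigma(i)\sigma(j)}$ for an automorphism $\sigma$ of $G$ that maps each cell of the final partition to itself. In particular $\sigma$ fixes $A$ pointwise.
\item If $A$ links $G$, then only finitely many chains on $G$ agree with $P$ on $A$.
\end{enumerate}
\end{thm}
\begin{proof}
We first remove the row normalisation. Let $D$ be diagonal with first entry $1$. Choose its other entries and a number $\rho$ to be algebraically independent over $\mathbb Q(P)$, and put $M=\rho I+DPD^{-1}$. The matrix $M$ has the eigenvalue $\rho+1$, with eigenspace spanned by $D\one$. So $\rho$, $D$ and $P$ are algebraic over $\mathbb Q(M)$. This field then has transcendence degree $2|E|+S$, which means that $M$ is generic.

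Let $P'$ agree with $P$ on $A$. Then $\rho I+DP'D^{-1}$ agrees with $M$ on $A$. By Lemma~\ref{similar},
\begin{equation}\label{U}
P'=U^{-1}PU
\end{equation}
for a unique invertible $U$ whose rows and columns indexed by $A$ are those of the identity, and $U$ depends smoothly on $P'$. Choose a diagonal matrix $\Lambda$ with entries algebraically independent over all numbers introduced so far, and set
\[
T=DU\Lambda,\qquad M'=T^{-1}MT=\rho I+\Lambda^{-1}P'\Lambda.
\]
Then $T$ has the zero pattern of $U$, and $M'$ has graph $G$. One nonzero entry from each column of $T$ gives $S$ numbers that are algebraically independent over $\mathbb Q(M)$. So the condition on transcendence degree in Lemma~\ref{generic} holds.

(1) We show that, throughout the colouring process, $T$ is block diagonal with respect to the cells and monomial on each blue cell. This is true at the start. Suppose that it holds before a move with cells $K$ and $C$, when the blue set is $B$. Then $T$ is resolved on $B$. For $v\in K$, let $v'\in K$ be given by $T_{vv'}\ne0$. We claim that
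\begin{equation}\label{split}
u\in N(v)\iff w\in N(v')\qquad\text{for all }u,w\in C\text{ with }T_{uw}\neq0.
\end{equation}

In case (a), the identity $MT=TM'$ gives
\[
M_{vC}T_{CC}=T_{vv'}M'_{v'C},\qquad M_{Cv}T_{vv'}=T_{CC}M'_{Cv'}.
\]
As $T_{CC}$ is invertible, either neither of $v,v'$ has a neighbour in $C$, or they have unique such neighbours $u_0$ and $w_0$. In the latter case the two identities say that row $u_0$ and column $w_0$ of $T_{CC}$ vanish away from the entry $(u_0,w_0)$. This gives~\eqref{split}.

In case (b), $B$ links $G$ by (L). So $M'$ is generic by Lemma~\ref{generic}, and~\eqref{split} follows from Lemma~\ref{spare}.

Since $v\mapsto v'$ permutes $K$, the claim shows that $T$ is block diagonal with respect to the new partition. Suppose that the new cell is blue. For $v\in K$, the sets $J=N(v)\cap C$ and $J'=N(v')\cap C$ then contain no edges, so $M_{JJ}$ and $M'_{J'J'}$ are diagonal. By~\eqref{split} we have $M_{JJ}T_{JJ'}=T_{JJ'}M'_{J'J'}$, that is,
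\[
(M_{uu}-M'_{ww})\,T_{uw}=0\qquad(u\in J,\ w\in J').
\]
The numbers $M_{uu}$ are distinct, so each column of $T$ indexed by $J'$ has at most one nonzero entry. These sets $J'$ cover the new cell. Being invertible, $T$ is monomial on that cell.

At the end $U$ is monomial and preserves the cells. By~\eqref{U}, $P$ fixes $U\one$, so $U\one$ is constant. It equals $1$ on $A$, and hence $U$ is a permutation matrix. The permutation is an automorphism because $P$ and $P'$ both have graph $G$.

(2) The chains that agree with $P$ on $A$ form a semialgebraic set. If it is infinite, it contains a smooth arc $P'(t)$ with nonzero velocity. Differentiating~\eqref{U} gives $\dot P'=P'Y-YP'\in L(G)$, where $Y=U^{-1}\dot U$ vanishes in the rows and columns indexed by $A$. By Lemma~\ref{generic}, each $P'(t)$ becomes a generic matrix after a diagonal similarity and the addition of a multiple of $I$. These operations do not affect the conclusion of Lemma~\ref{rigid}, so $Y$ is diagonal. From $\dot P'\one=0$ we get $P'Y\one=Y\one$. So $Y\one$ is constant, and it vanishes on $A$. Thus $Y=0$ and $\dot P'=0$, a contradiction.
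\end{proof}

\begin{corr}\label{lattice}
Let $G$ be the $n_1\times\dots\times n_d$ lattice, with $d\ge2$ and all $n_i\geq2$. The $d$ neighbours of one corner determine almost every chain on $G$ up to finitely many possibilities. Together with the opposite corner, they determine almost every chain uniquely.
\end{corr}
\begin{proof}
The vertices are the integer points $x$ with $0\le x_i<n_i$. Put $|x|=\sum_i x_i$ and $L_r=\{x:|x|=r\}$. Then $L_1$ consists of the unit vectors $\epsilon_1,\dots,\epsilon_d$. Let $t$ be the corner opposite $0$.

We show that $L_1$ links the subgraph induced by $\{x:|x|\le r\}$, for every $r\ge1$. List the other vertices by increasing $|x|$. The neighbours of $0$ lie in $L_1$. If $|x|\ge2$, the earlier neighbours of $x$ are the points $x-\epsilon_i$ with $i$ in the support of $x$. Order this support cyclically. For each such $i$, walk from $x$ to $0$ by lowering coordinate $i$ to zero, then the next coordinate in the cyclic order, and so on. Removing $x$ and $0$ leaves a path of earlier vertices from $x-\epsilon_i$ to $L_1$.

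These paths are disjoint, because a vertex $y$ on the $i$th path determines $i$. Indeed, the coordinates with $y_j<x_j$ form a cyclic interval starting at $i$. If this interval is not the whole support, it determines $i$. If it is, then $y$ has exactly one nonzero coordinate, namely the cyclic predecessor of $i$. The first assertion now follows from Theorem~\ref{almost}(2).

Let $A=L_1\cup\{t\}$. Suppose that $L_{r+1},\dots,L_{|t|}$ are blue cells and that the white cell is $\{x:|x|\le r\}\setminus L_1$. This holds initially with $r=|t|-1$. Every vertex of $L_{r+1}$ is spare, by (L) and what we have just shown. For $r\ge2$, a move of type (b) splits off $L_r$, and this cell is blue since $G$ has no triangles. Finally $\epsilon_1$ forces $0$. So $A$ is a linked forcing set.

The automorphism $\sigma$ of Theorem~\ref{almost}(1) preserves each layer and fixes $L_0\cup L_1$ pointwise. A vertex $x$ with $|x|\ge2$ is determined by its neighbours in the layer below. If there are several, $x$ is their coordinatewise maximum, and if there is only one, $x$ is the next point along the same axis. By induction $\sigma$ is the identity.
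\end{proof}

The method is not tied to lattices, nor to bounded degree.

\begin{corr}\label{subdivision}
Let $G$ be obtained from a $3$-connected graph by subdividing every edge at least once. Then any three of the original vertices determine almost every chain on $G$, up to automorphisms fixing them.
\end{corr}
\begin{proof}
Let $v\in V$, and choose two observed vertices $a,b\ne v$. The graph $G-v$ is a subdivision of a $2$-connected graph $H$ with some pendant paths attached. Add to $H$ a new edge $ab$, possibly parallel to an old one, and take an open ear decomposition starting from this edge. List the inner vertices of the subdivided ears, ear by ear and in order along each ear.

No two original vertices are adjacent in $G$, so the earlier neighbours of each listed vertex lie on its own ear. By Menger's theorem, the ends of an ear are joined to $\{a,b\}$ by two disjoint paths in the union of the earlier ears. Being disjoint, these paths avoid the new edge. Extended along the ear, they supply the paths required for linking. List the pendant paths last, going outwards, so that each of their vertices has one earlier neighbour. Thus $\{a,b\}$ links $G-v$.

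By (L), every blue vertex is spare at every stage. Since $G$ is connected and has no triangles, moves of type (b) turn all vertices blue.
\end{proof}

For comparison, subdivide each edge of $K_n$ once. The adjacency matrix has rank at most $2n$, so the zero forcing number is at least $\binom n2-n$.

\section{Discussion of requirements}\label{discussion}
A dimension count shows how little room there is for improving Corollary~\ref{lattice}.

\begin{prop}\label{lower}
Let $|A|=k\ge1$. If $|E|>kS-k(k+1)/2$, then every generic chain on $G$ agrees on $A$ with infinitely many other chains on $G$.
\end{prop}
\begin{proof}
Put $h=S-k$. The invertible matrices $U$ that satisfy $U\one=\one$, and whose rows and columns indexed by $A$ are those of the identity, form a group of dimension $h^2-h$. The chains on $G$ with positive diagonal form a manifold of dimension $2|E|$, which contains the generic chains. The map $(U,P')\mapsto UP'U^{-1}$ takes values in the matrices with unit row sums, an affine space of dimension $S^2-S$. The hypothesis is equivalent to $h^2-h+2|E|>S^2-S$.

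The rank of the derivative of this map does not depend on $U$, and it is maximal at a generic chain $P$. By the constant rank theorem, the fibre through $(I,P)$ is infinite. For each $(U,P')$ in it, $P'$ agrees with $P$ on $A$. Distinct points of the fibre have distinct $P'$, by the uniqueness of $U$ in~\eqref{U}.
\end{proof}

The lattice has $S(d-\sum_i1/n_i)$ edges. If all $n_i\ge d$, Proposition~\ref{lower} shows that at least $d$ states are needed. So exactly $d$ states are required to determine almost every chain up to finitely many possibilities, and either $d$ or $d+1$ to determine it uniquely. We have not decided between these two values.

There are similar graphs on which the bounds meet. Take an $n\times m$ lattice with $n,m\ge3$, and add a state $w$ adjacent to all its boundary vertices. This graph has more than $2S-3$ edges, so two states are too few. On the other hand, $\{w,0,\epsilon_1\}$ is a linked forcing set. First $0$ forces $\epsilon_2$. Then $w$ is spare, and it splits the white boundary vertices from the interior. Moves of type (a) now run around the boundary and then through the interior. All final cells are singletons, so the least number of states determining almost every chain is exactly three.

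Neither qualification in Theorem~\ref{almost}(1) can be dropped. On the path $1,2,3$ the middle vertex is spare, and so $\{2\}$ is a linked forcing set. It cannot detect an exchange of the two ends. If $P_{11}=P_{33}$, it sees $P_{21}$ and $P_{23}$ only through their sum. Also, unlike Theorem~\ref{every}, Theorem~\ref{almost} does not come with an explicit reconstruction method.

Component forcing is not necessary for identifying every chain, because positivity can do more. The penta-sun is an example. In the labelling of~\cite{burgarth}, it is the cycle $2,3,4,8,7$ with leaves $1,6,5,10,9$ attached to these vertices, in that order. Its zero forcing number is three. The following statement was conjectured in~\cite{burgarth} on the basis of computer experiments.

\begin{prop}\label{sun}
Every chain on the penta-sun is uniquely determined by the dynamics of the states $9$ and $10$.
\end{prop}
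\begin{proof}
Let $P,P'$ agree on $\{9,10\}$. By (Z1) they agree on $B=\{2,4,7,8,9,10\}$. The white components are $\{1\}$, $\{5\}$ and $\{3,6\}$. In the notation of~\eqref{schur},
\[
F_{24}=P_{23}P_{34}\,g,\qquad F_{22}=c\,g+\frac{P_{21}P_{12}}{z-P_{11}},
\]
where $c=P_{23}P_{32}$ and
\[
g(z)=\frac{z-P_{66}}{(z-P_{33})(z-P_{66})-P_{36}P_{63}}.
\]
Since $zg(z)\to1$ at infinity, $F_{24}=F'_{24}$ gives $g=g'$. As $P_{36}P_{63}>0$, the function $g$ has two real poles, one on each side of $P_{66}$, and both residues are positive. If $c>c'$, then the right side of
\[
\frac{P'_{21}P'_{12}}{z-P'_{11}}=(c-c')\,g+\frac{P_{21}P_{12}}{z-P_{11}}
\]
has at least two poles, since positive residues cannot cancel. The left side has one. By symmetry $c=c'$.

The identity now gives $P_{11}=P'_{11}$ and $P_{21}P_{12}=P'_{21}P'_{12}$. With $P_{12}=1-P_{11}$, this determines the row and column of state $1$. By (Z3) the chains agree on $B\cup\{1\}$. This is a zero forcing set, so $P=P'$.
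\end{proof}

One state is not enough, by Proposition~\ref{lower}. So on the penta-sun the least number of observed states equals the maximum nullity, which is two. Corollary~\ref{nullity} shows that in general it can be far smaller.

\section{Continuous time Markov chains}
A continuous time chain on $G$ is given by a rate matrix $Q$ with zero row sums, whose off-diagonal entries are positive on the edges and zero elsewhere. Call it generic if its $2|E|$ rates are algebraically independent over $\mathbb Q$. Observing $A$ reveals $(e^{tQ})_{AA}$ for all $t\ge0$, or equivalently $(Q^n)_{AA}$ for all $n\ge0$.

Given rate matrices $Q,Q'$ on $G$, choose a rational $\tau>0$ so small that $I+\tau Q$ and $I+\tau Q'$ are stochastic. These are chains on $G$. They agree on $A$ exactly when $Q$ and $Q'$ do, and $I+\tau Q$ is generic when $Q$ is. In the generic case, agreement implies by~\eqref{U} that $Q'$ has the same trace as $Q$, so a single $\tau$ serves for all competitors. The results of the previous sections therefore carry over.

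\begin{thm}
Theorems~\ref{every} and~\ref{almost}, their corollaries, and Propositions~\ref{lower} and~\ref{sun} hold for continuous time chains on $G$.
\end{thm}

\end{document}
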